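# Value propagation and the limits of synchronous phenotype control under linear mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Tonello and Paulevé showed that control by value propagation is unaffected by the elimination of mediators that are free in the strategy and in the phenotype, whereas attractor control can be disrupted. We ask whether a weaker guarantee of synchronous control can have the same robustness. The answer is negative whenever the controlled Boolean network has a fixed point. In this case, every strategy that does not work by value propagation fails to control the synchronous attractors once at most five linear mediators are suitably inserted on each edge. An example with eight components shows that five cannot be replaced by four. For locally monotone networks one mediator per edge suffices, and we obtain the same characterization for two larger classes. For arbitrary networks we prove a version with a time bound: a strategy works by value propagation if and only if, for all insertions of linear mediators, it establishes the phenotype within a fixed multiple of the longest delay.

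## 1 Introduction

An edge of a logical model often summarizes a cascade of several steps, whose number is rarely known. Such a model is a reduction, by variable elimination (Naldi et al., 2011), of many more detailed models. These are obtained by replacing edges with chains of components that copy their only regulator. We call them *subdivisions* of the network, and the added components *linear mediators*. An intervention predicted from the small model is more credible if it also works in its subdivisions.

Tonello and Paulevé (2024) compared three kinds of phenotype control from this point of view. Control of minimal trap spaces lifts through mediators, but does not constrain all attractors. Attractor control does not lift, even through one linear mediator. Control by value propagation (Samaga et al., 2010) both lifts through mediators and constrains all attractors. It is also the most restrictive of the three notions, and dedicated methods are being developed to find the more general synchronous attractor-control strategies (Moon et al., 2026). One would therefore like a condition, weaker than value propagation, that guarantees synchronous control and still lifts through mediators. Individual counterexamples do not exclude such a condition.

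We show that it does not exist for large classes of networks. Suppose that the controlled network has a fixed point and that the strategy does not work by value propagation. Then some subdivision with at most five mediators per edge has a synchronous attractor that leaves the phenotype (Theorem 4.1). The bound is independent of the size of the network and of its update functions, and it is optimal (Theorem 4.5). As a consequence we characterize, among all Boolean networks, those in which no choice of constant delays produces an oscillation (Corollary 3.3).

The assumption of a fixed point can be replaced by local monotonicity, or by either of two weaker conditions, with different numbers of mediators. Without any assumption, we prove that value propagation is equivalent to control of all subdivisions in time proportional to the longest delay (Theorem 4.4). We do not know whether the time bound can be dropped for every network.

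The closest earlier results concern digital circuits, where value propagation is known as ternary simulation (Eichelberger, 1965; Malik, 1994). Brzozowski and Seger (1987) characterized ternary simulation by the outcomes of races under arbitrary gate and wire delays. Mendler et al. (2012) proved that it decides stabilization in bounded time under up-bounded non-inertial delays. Both models are nondeterministic, and the delay of a wire can change during a run. A synchronous subdivision is deterministic and has one fixed delay per edge, so there is much less freedom to build a bad run. The difference matters: for fixed delays, the characterization is false as soon as components can take three values (Example 4.8). Fixed delays are also the subject of Boolean delay equations (Ghil et al., 2008), from which we borrow the idea of a delay lattice. The effect of linear components on asynchronous attractors was studied by Naldi et al. (2023) and Schwieger and Tonello (2024).

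Section 2 fixes the notation and translates subdivisions into delay equations. Section 3 constructs oscillations and long transients. Section 4 derives the results on control, followed by lower bounds and counterexamples.

## 2 Definitions and background

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. A *Boolean network* is a map $f\colon\mathbb B^n\to\mathbb B^n$. In formulas, conjunction is written as a product, negation as a bar, and addition modulo 2 as $\oplus$.

The *interaction graph* has an edge $j\to i$ if $f_i$ depends on $x_j$. Then $j$ is a *regulator* of $i$, and $i$ is a *target* of $j$. The edge is *positive* if raising $x_j$ raises $f_i$ at some state, and *negative* if it lowers $f_i$ at some state. The network is *locally monotone* if no edge has both signs.

### 2.1 Trap spaces, attractors, propagation

A *subspace* is a subset of $\mathbb B^n$ obtained by fixing some components and leaving the others free. The *hull* of a set or sequence of states is the smallest subspace containing it. A subspace $T$ is a *trap space* if $f(T)\subseteq T$. In this case $f$ induces a network $f|_T$ on the components free in $T$, whose signed interaction graph is a subgraph of that of $f$.

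A *synchronous trajectory* is a sequence $x,f(x),f^2(x),\dots$, indexed from time 0. The *synchronous attractors* are the cycles of the map $f$. Those that are not fixed points are called *cyclic*.

For a subspace $T$, let $\Phi_f(T)$ be the hull of $f(T)$. The subspaces $\Phi_f^k(\mathbb B^n)$ decrease with $k$ and stabilize at
$$\phi(f)=\Phi_f^n(\mathbb B^n).$$
This is a trap space containing all fixed points. Since $\Phi_f(\phi(f))=\phi(f)$, **no update function of $f|_{\phi(f)}$ is constant**. Conversely, if no $f_i$ is constant, then $\phi(f)=\mathbb B^n$.

### 2.2 Control strategies

We use the definitions of Tonello and Paulevé (2024). A *phenotype* $P$ and a *strategy* $S$ are subspaces that fix disjoint sets of components. The controlled network $C(f,S)$ is obtained by replacing $f_i$ with the constant $S_i$ for each $i$ fixed in $S$. We say that $S$ is

- a *synchronous attractor-control strategy* for $(f,P)$ if all synchronous attractors of $C(f,S)$ lie in $P$;
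- a *control strategy by value propagation* for $(f,P)$ if $\phi(C(f,S))\subseteq P$.

The second property implies the first. When components are added to a network, $S^\star$ and $P^\star$ denote the extensions of $S$ and $P$ in which all new components are free.

### 2.3 Mediators and subdivisions

A component that does not regulate itself is *eliminated* by substituting its update function into those of its targets. It is a *mediator* if none of its regulators regulates one of its targets. It is *linear* if it has exactly one regulator and one target.

The result whose limits we study is the following (Tonello and Paulevé, 2024, Theorems 4.6 and 4.9).

> If $f$ is obtained from $g$ by eliminating a mediator, then $S$ is a control strategy by value propagation for $(f,P)$ if and only if $S^\star$ is one for $(g,P^\star)$.

A *delay matrix* is an $n\times n$ matrix $d=(d_{ji})$ of positive integers. The *subdivision* $f^d$ replaces each edge $j\to i$ of $f$, loops included, with a path through $d_{ji}-1$ new components. Each new component copies its predecessor on the path, and $f_i$ reads the last one in place of $x_j$. The new components are linear mediators, and eliminating one of them lowers the corresponding delay by one. Thus $f^d$ reduces to $f$ by successive eliminations of linear mediators.

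Entries of $d$ that do not correspond to edges play no role. We write $|d|$ for the largest delay of an edge, with $|d|=1$ if there are no edges.

### 2.4 Delay equations

For a network $h$ and a delay matrix $d$, consider the equations
$$x_i(t)=h_i\big(x_1(t-d_{1i}),\dots,x_n(t-d_{ni})\big),\qquad i\in[n],\tag{1}$$
where arguments that are not regulators of $i$ are ignored. A *$d$-solution* of $h$ is a periodic map $x\colon\mathbb Z\to\mathbb B^n$ that satisfies (1) for all $t$.

**Lemma 2.1.** *Let $h=C(f,S)$ and $g=C(f^d,S^\star)$.*

1. *The projection on $[n]$ of a synchronous trajectory of $g$ satisfies (1) for $t\ge|d|$. Conversely, if $(x(t))_{t>-|d|}$ satisfies (1) for $t\ge1$, then $(x(t))_{t\geq0}$ is such a projection.*
2. *The projections of the synchronous attractors of $g$ are the sets of values of the $d$-solutions of $h$.*
3. *The projection of every synchronous trajectory of $g$ lies in $\phi(h)$ for $t\ge n|d|$. In particular, all $d$-solutions of $h$ lie in $\phi(h)$.*

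*Proof.* Along a trajectory, the $k$-th mediator of the edge $j\to i$ has value $x_j(t-k)$ at every time $t\ge k$. This gives (1). Conversely, assigning these values to the mediators turns a sequence that satisfies (1) into a trajectory, and a periodic sequence into a periodic trajectory. This proves the first two points.

For the third, we show by induction that $x(t)\in\Phi_h^k(\mathbb B^n)$ for $t\ge k|d|$. If $t\ge(k+1)|d|$, each argument in (1) is a coordinate of some state of $\Phi_h^k(\mathbb B^n)$. A subspace is a product set, so $x_i(t)$ is a value of $h_i$ on $\Phi_h^k(\mathbb B^n)$. Hence $x(t)\in\Phi_h^{k+1}(\mathbb B^n)$. ∎

**Definition 2.2.** A delay matrix $d$ *realizes* a subspace $T$ for $h$ if $T$ is the hull of a $d$-solution of $h$.

By Lemma 2.1, only subspaces of $\phi(h)$ can be realized. Our aim is to realize $\phi(h)$ itself.

**Remark 2.3.** Three simple facts will be used repeatedly.

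- If $T$ is a trap space, a sequence satisfying (1) for $h|_T$ extends to one for $h$ by adding the values fixed in $T$. The remaining delays are arbitrary, and we take them equal to 1 unless they are prescribed. To realize $\phi(h)$, we may therefore assume that no $h_i$ is constant.
- Exchanging the names of the values 0 and 1 of a component transforms solutions into solutions with the same delays.
- If some components are prescribed periodic sequences, then the equations (1) for the other components have a periodic solution. Indeed, their recent values and the phase of the prescribed sequences evolve by a map of a finite set to itself, and this map has a cycle.

## 3 Consequences of subdivision on synchronous dynamics

### 3.1 Networks with a fixed point

We look for one binary sequence that every non-constant Boolean function vanishing at the origin can reproduce from delayed copies of that sequence.

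**Definition 3.1.** A non-zero sequence $s\colon\mathbb Z\to\mathbb B$ of period $N$ is *admissible* if there are $\alpha,\beta\in[N]$ such that, for all $t$,
$$s(t)\,s(t-1)=0\qquad\text{and}\qquad s(t)=s(t-\alpha)\oplus s(t-\beta).$$

An admissible sequence takes both values. The periodic repetition of $101000$ is admissible, with $N=6$, $\alpha=2$ and $\beta=4$.

**Theorem 3.2.** *Suppose that $h$ has a fixed point, and let $s$ be admissible with period $N$. Then $\phi(h)$ is realized by a solution of period $N$, with all delays at most $N$. In particular, it is realized with delays at most 6.*

*Proof.* The fixed point lies in $\phi(h)$. By Remark 2.3 we may assume that no $h_i$ is constant and that $h(0,\dots,0)=(0,\dots,0)$. We choose delays for which $x_1=\dots=x_n=s$ is a solution. The equation of component $i$ involves only the delays $d_{ji}$ with $j\in[n]$, so the components can be treated separately.

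If $h_i(1,\dots,1)=1$, set $d_{ji}=N$ for all $j$. The right-hand side of (1) is then $s(t-N)=s(t)$.

Otherwise, choose a state at which $h_i$ equals 1, and let $A$ be the set of components equal to 1 in that state. Let $\psi(a,b)$ be the value of $h_i$ when the components in $A$ equal $a$ and the others equal $b$. Then
$$\psi(0,0)=\psi(1,1)=0,\qquad\psi(1,0)=1,$$
which leaves two cases.

- If $\psi(0,1)=0$, then $\psi(a,b)=a\bar b$. Set $d_{ji}=N$ for $j\in A$ and $d_{ji}=1$ otherwise. The right-hand side of (1) is $s(t)\overline{s(t-1)}=s(t)$.
- If $\psi(0,1)=1$, then $\psi(a,b)=a\oplus b$. Set $d_{ji}=\alpha$ for $j\in A$ and $d_{ji}=\beta$ otherwise. The right-hand side of (1) is again $s(t)$.

Since $s$ takes both values, the hull of the solution is the whole space. ∎

For instance, $h(x_1,x_2)=(x_1\oplus x_2,\,x_1\oplus x_2)$ sends every state to $00$ in two steps. With delay 2 on the edges leaving component 1 and delay 4 on those leaving component 2, both components can repeat $101000$ forever.

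**Corollary 3.3.** *For every Boolean network $f$, the following are equivalent:*

1. *$\phi(f)$ is a single state;*
2. *no subdivision of $f$ has a cyclic synchronous attractor;*
3. *no subdivision of $f$ with at most five mediators per edge has a cyclic synchronous attractor.*

*Proof.* Under the first condition all solutions are constant by Lemma 2.1, which gives the second. The second implies the third. Under the third, $f$ itself has no cyclic attractor, so it has a fixed point. Theorem 3.2 gives a solution with hull $\phi(f)$ and delays at most 6. This solution must be constant, so $\phi(f)$ is a single state. ∎

### 3.2 Beyond fixed points

A Boolean function is *even* if its value never changes when all its arguments are complemented simultaneously. Constants and $x_1\oplus x_2$ are examples.

**Theorem 3.4.** *Let $h$ be a Boolean network.*

1. *Suppose that $h$ is locally monotone, and let $w\in\mathbb B^n$. Choose $d_{ji}\in\{1,2\}$ congruent modulo 2 to $w_i+w_j$ on positive edges, and to $w_i+w_j+1$ on negative edges. Then $d$ realizes $\phi(h)$.*
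2. *If $h$ has a trap space $T$ such that no update function of $h|_T$ is even, then $\phi(h)$ is realized with delays at most 24.*
3. *If no edge on a cycle of the interaction graph has both signs, then $\phi(h)$ is realized by some delay matrix.*

The first point is a form of the familiar alternation between extreme states under an order-reversing map, as in Van Gelder (1993). For the second, we show that it is enough to realize any one trap space.

**Lemma 3.5.** *Suppose that a trap space $T$ of $h$ is the hull of a $c$-solution $b$ of period $M$. Then $\phi(h)$ is realized with delays at most $\max\{2\max_{j,i}c_{ji},\,12M\}$.*

*Proof.* By Lemma 2.1 we have $T\subseteq\phi(h)$, so we may assume that no $h_i$ is constant. Let $K$ and $F$ be the sets of components fixed and free in $T$. We may assume that the fixed values are 0.

For each $i\in K$ choose a state $y^i$ with $h_i(y^i)=1$. Define a network $k$ on $K$ by letting $k_i$ be the function $h_i$ with the components in $F$ set to their values in $y^i$. Since $T$ is a trap space, $k$ fixes the origin. Each $k_i$ also takes the value 1, so $\phi(k)=\mathbb B^K$. By Theorem 3.2, $k$ has an $e$-solution $u$ with hull $\mathbb B^K$, for a matrix $e$ with entries at most 6.

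For $j\in F$ and $i\in K$ choose $a_{ji}\in[M]$ with $b_j(-a_{ji})=y^i_j$. This is possible because $b_j$ takes both values. Set
$$
d_{ji}=\begin{cases}
2c_{ji}&j\in F,\ i\in F,\\
1&j\in K,\ i\in F,\\
2a_{ji}&j\in F,\ i\in K,\\
2Me_{ji}&j\in K,\ i\in K.
\end{cases}
$$
Define $x_K(2Mt)=u(t)$, and let $x_K$ be zero at times not divisible by $2M$. Define $x_F(2t)=b_F(t)$. The equations for $F$ at odd times involve only $x_K$ and the values of $x_F$ at odd times. We choose a periodic solution of these equations, by Remark 2.3. It remains to check the other equations.

- At even times, a component of $F$ reads $K$ at odd times, where all values are 0. Its equation is therefore the one satisfied by $b$.
- At times not divisible by $2M$, a component $i\in K$ reads only zeros from $K$. Its argument lies in $T$, where $h_i$ is 0.
- At time $2Mt$, a component $i\in K$ reads the value $b_j(Mt-a_{ji})=y^i_j$ from each $j\in F$. Its equation is therefore the one satisfied by $u$.

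Thus $x$ is a $d$-solution, and each of its components takes both values. ∎

*Proof of Theorem 3.4.* (1) We may assume that no $h_i$ is constant. Set $x_i(t)=t+w_i \bmod 2$. Then $x_j(t-d_{ji})$ equals $x_i(t)$ on positive edges and its complement on negative edges. The right-hand side of equation (1) is therefore the maximum of $h_i$ when $x_i(t)=1$, and the minimum of $h_i$ when $x_i(t)=0$. These are 1 and 0.

(2) Write $k=h|_T$. Since $k_i$ is not even, there is a state $y^i$ such that $k_i$ is 0 at $y^i$ and 1 at the complement of $y^i$. Set $c_{ji}=2-y^i_j$, and let every component of $k$ have value $t\bmod 2$ at time $t$. Then component $i$ reads $y^i$ at even times and its complement at odd times. This realizes $T$ with period 2 and delays at most 2, and Lemma 3.5 applies.

(3) We may assume that no $h_i$ is constant. We realize $\mathbb B^n$ by induction on $n$, the case of no components being trivial. Let $K$ be a strongly connected component with no edge to $F=[n]\setminus K$. The functions $h_j$ with $j\in F$ form a network on $F$. By induction it has a $c$-solution $b$, of some period $M$, with hull $\mathbb B^F$.

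Suppose first that $K$ contains an edge. Then each $i\in K$ has a regulator in $K$, so we can choose $y^i\in\mathbb B^F$ for which $k_i=h_i(y^i,\cdot)$ is not constant. All edges inside $K$ lie on cycles, so the network $k$ is locally monotone. By the first point, it has an $e$-solution $u$ with hull $\mathbb B^K$.

Use the delays $c$ inside $F$ and $Me$ inside $K$. For $j\in F$ and $i\in K$, choose $d_{ji}$ with $b_j(-d_{ji})=y^i_j$. With $x_F=b$, the equations for $K$ split into $M$ independent systems, one for each residue class of times modulo $M$. On the class of 0 take $x_K(Mt)=u(t)$, and on the other classes take any periodic solutions. All components then take both values.

Suppose now that $K=\{i\}$ and that there is no loop at $i$. Use the delays $2nc$ inside $F$, so that each residue class of times modulo $2n$ can carry its own translate of $b$. Set $d_{ji}=j$ for $j\in F$. At times 0 and $n$, component $i$ reads $x_j(-j)$ and $x_j(n-j)$ respectively. The times $-j$ and $n-j$, for $j\in F$, are pairwise distinct modulo $2n$. We can therefore prescribe all these values by choosing the translates. Since $h_i$ is not constant, we can obtain $x_i(0)=0$ and $x_i(n)=1$. ∎

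### 3.3 Transients in arbitrary networks

Without any assumption on $h$, a component that is free in $\phi(h)$ can still take either value after arbitrarily many multiples of the longest delay.

**Theorem 3.6.** *Let $h$ be any Boolean network, let $i$ be free in $\phi(h)$, and let $b\in\mathbb B$. For every integer $r\ge1$ there are a delay matrix with largest entry $D$ and a sequence $(x(t))_{t>-D}$ that satisfies (1) for $t\ge1$ and has $x_i(rD)=b$.*

We first treat the delays as independent symbols. Let $\Lambda=\mathbb Z^{[n]\times[n]}$, with standard basis $(\varepsilon_{ji})$. A *site* is a pair $(i,v)\in[n]\times\Lambda$. Its *predecessors* are the sites $(j,v-\varepsilon_{ji})$ for $j\in[n]$. A set of sites is *closed* if it contains the predecessors of its elements.

A *labelling* of a closed set $U$ assigns a value $\xi_i(v)\in\mathbb B$ to each $(i,v)\in U$, in such a way that
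$$\xi_i(v)=h_i\big(\xi_1(v-\varepsilon_{1i}),\dots,\xi_n(v-\varepsilon_{ni})\big)\tag{2}$$
throughout $U$. A labelling of all sites is *full*. Translates of full labellings are full labellings.

**Lemma 3.7.** *Every labelling of a closed set $U$ extends to a full labelling. In particular, full labellings exist.*

*Proof.* Fix an integer $m$. Keep the values on $U$, and assign 0 to the other sites $(i,v)$ for which the sum of the coordinates of $v$ is at most $-m$. Define the remaining values by (2), by induction on this sum. Then (2) holds on $U$ and at all sites with sum greater than $-m$.

There are countably many sites, so these assignments have a pointwise convergent subsequence as $m\to\infty$. Each equation involves finitely many sites, so the limit is a full labelling. ∎

**Lemma 3.8.** *If no $h_i$ is constant, then for every site $(i,v)$ and every $b\in\mathbb B$ some full labelling has $\xi_i(v)=b$.*

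*Proof.* Let $K$ be the set of components that take only one value, over all positions and all full labellings, and let $F=[n]\setminus K$. By translation, the statement holds for the components in $F$. Suppose that $K$ is not empty. We may assume that its components always have value 0.

For each $i\in K$ choose a state $y^i$ with $h_i(y^i)=1$. Split $[n]\times K$ into
$$A=\{(j,i)\in K\times K : y^i_j=1\}\qquad\text{and}\qquad Z=([n]\times K)\setminus A.$$
Let $H$ be the subgroup generated by the $\varepsilon_{ji}$ with $(j,i)\in A$. Let $\Lambda_F$ be the subgroup generated by the $\varepsilon_{ji}$ with $i\in F$. Define the *height* of $v$ as $\eta(v)=\sum_{(j,i)\in Z}v_{ji}$. It vanishes on $H$ and on $\Lambda_F$. The set
$$U=\{(i,v):\eta(v)\le-1\}\ \cup\ (K\times H)$$
is closed. We label it in three steps.

*Height at most $-2$.* Use any full labelling $\xi^0$.

*Height $-1$.* The positions of height $-1$ form a union of cosets of $\Lambda_F$. On each coset, copy the values of some full labelling, chosen independently for different cosets. Any such choice satisfies (2):

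- If $i\in F$, all predecessors of $(i,v)$ have their position in the coset of $v$.
- If $i\in K$, each predecessor either has height $-2$, or belongs to a component of $K$ and has value 0. The site and its predecessors therefore have the same values as in $\xi^0$.

We now use this freedom. Consider the positions $v-\varepsilon_{ji}$ with $v\in H$, $j\in F$ and $i\in K$. They have height $-1$. They lie in pairwise distinct cosets of $\Lambda_F$, because the coordinates in $Z$ determine $(j,i)$ and the coordinates in $A$ determine $v$. Since $j\in F$, we can choose the full labellings on these cosets so that
$$\xi_j(v-\varepsilon_{ji})=y^i_j\qquad\text{for all }v\in H,\ j\in F,\ i\in K.\tag{3}$$

*The set $K\times H$.* Assign the value 1 to all these sites. A site $(i,v)\in K\times H$ reads $y^i_j$ from each $j\in F$, by (3). From $j\in K$ it reads 1 if $(j,i)\in A$. Otherwise the predecessor has height $-1$, and it reads 0. The argument of $h_i$ is thus exactly $y^i$, and (2) holds.

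By Lemma 3.7, this labelling extends to a full labelling. In it the components of $K$ take the value 1, a contradiction. ∎

*Proof of Theorem 3.6.* By Remark 2.3 we may assume that no update function is constant. Take a full labelling $\xi$ with $\xi_i(0)=b$.

Set $R=2r+2$ and $M=R^{n^2}$. Give the $n^2$ entries of $d$ the values $M+R^k$, for $0\le k<n^2$, in any order. Then $M<d_{jl}\le D\le2M$ for all $j,l$. For $u\in\Lambda$ with non-negative coordinates, put
$$\tau(u)=rD-d\cdot u.$$
If $\tau(u)>-D$, then $d\cdot u<(r+1)D\le RM$, so all coordinates of $u$ are less than $R$. They are then the digits in base $R$ of the remainder of $d\cdot u$ modulo $M$. Hence each time $t>-D$ equals $\tau(u)$ for at most one $u$.

For $-D<t\le0$, set $x(t)=\xi(-u)$ if $t=\tau(u)$, and choose $x(t)$ arbitrarily otherwise. Define $x(t)$ for $t\ge1$ by (1). Since $\tau(u)-d_{jl}=\tau(u+\varepsilon_{jl})$, induction on time and (2) give
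$$x(\tau(u))=\xi(-u)\qquad\text{whenever }\tau(u)>-D.$$
Taking $u=0$, we obtain $x_i(rD)=b$. ∎

## 4 Phenotype control and subdivision

Say that $S$ *controls* a subdivision $f^d$ if $S^\star$ is a synchronous attractor-control strategy for $(f^d,P^\star)$. We consider two questions.

**Question 1.** Can a strategy control all subdivisions without being a control strategy by value propagation?

**Question 2.** If it cannot, how many mediators are needed to make it fail?

Table 1 collects the answers.

| Assumption on $C(f,S)$ | Question 1 | Mediators that suffice | Worst-case lower bound |
|---|---|---|---|
| has a fixed point | no | 5 per edge | 5 on some edge (Thm. 4.5) |
| locally monotone | no | 1 per edge, $(n^2+n)/2$ in total | $(n-1)^2/2$ in total (Prop. 4.6) |
| has a trap space without even functions | no | 23 per edge | 5 on some edge (Thm. 4.5) |
| each edge on a cycle has one sign | no | no uniform bound claimed | |
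| none | no, under a time bound (Thm. 4.4); otherwise open | | |

*Table 1. Summary of the results. The answers to Question 1 in the first four rows are given by Theorem 4.1.*

### 4.1 Control of attractors

**Theorem 4.1.** *Suppose that $h=C(f,S)$ satisfies one of the following conditions:*

- *(a) $h$ has a fixed point;*
- *(b) $h$ is locally monotone;*
- *(c) $h$ has a trap space $T$ such that no update function of $h|_T$ is even;*
- *(d) no edge on a cycle of the interaction graph of $h$ has both signs.*

*Then $S$ controls all subdivisions of $f$ if and only if $S$ is a control strategy by value propagation for $(f,P)$. In cases (a), (b) and (c), it suffices to consider subdivisions with at most 5, 1 and 23 mediators per edge, respectively.*

*Proof.* If $\phi(h)\subseteq P$, then $S$ controls all subdivisions by Lemma 2.1.

Conversely, Theorem 3.2 or Theorem 3.4 gives a delay matrix $d$, within the stated bounds, and a $d$-solution with hull $\phi(h)$. If $S$ controls $f^d$, then this solution lies in $P$ by Lemma 2.1. Since $P$ is a subspace, it contains the hull $\phi(h)$. ∎

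Under any of these conditions, the lifting theorem recalled in Section 2.3 cannot be extended to a more permissive guarantee of synchronous control.

**Corollary 4.2.** *Let $\mathcal C$ be a class of triples $(f,P,S)$ with the following properties:*

1. *if $(f,P,S)\in\mathcal C$, then $S$ is a synchronous attractor-control strategy for $(f,P)$;*
2. *if $(f,P,S)\in\mathcal C$ and $f$ is obtained from $g$ by eliminating a linear mediator, then $(g,P^\star,S^\star)\in\mathcal C$.*

*Then, for every triple in $\mathcal C$ that satisfies one of (a)–(d), $S$ is a control strategy by value propagation.*

*Proof.* Repeated use of the second property, followed by the first, shows that $S$ controls all subdivisions of $f$. ∎

Control strategies by value propagation form a class with both properties. Among the triples satisfying one of (a)–(d), it is therefore the largest.

So far the subdivision was allowed to depend on the strategy. In two cases one subdivision serves for all strategies and phenotypes at once.

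**Theorem 4.3.** *Let $f$ be a Boolean network.*

1. *Suppose that $f$ is locally monotone, and let $g$ be the subdivision with one mediator on each positive edge and none on the negative edges. For all $P$ and $S$, the strategy $S$ controls $g$ if and only if it is a control strategy by value propagation for $(f,P)$.*
2. *For arbitrary $f$, there is a subdivision $g$ for which the same equivalence holds for all $P$ and all $S$ such that $C(f,S)$ has a fixed point.*

*Proof.* As in the proof of Theorem 4.1, it is enough to find one delay matrix that realizes $\phi(C(f,S))$ for all the strategies concerned.

(1) The signed interaction graph of $C(f,S)$ is a subgraph of that of $f$. Apply Theorem 3.4(1) with $w=0$.

(2) We obtain admissible sequences with coprime periods from maximal-length shift register sequences (Golomb, 1967). Let $k$ be a prime and $q=2^k-1$. Take a generator $\gamma$ of $\mathbb F_{2^k}^{\times}$ and a non-zero $\mathbb F_2$-linear map $L\colon\mathbb F_{2^k}\to\mathbb F_2$. Set $s(qt)=L(\gamma^t)$, and let $s$ be zero at times not divisible by $q$.

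Since $q\ge3$, we have $s(t)s(t-1)=0$. Since $1+\gamma^{-1}\ne0$, there is $m\in[q]$ with $1=\gamma^{-1}+\gamma^{-m}$. This gives $s(t)=s(t-q)\oplus s(t-qm)$. Thus $s$ is admissible with period $q^2$. Distinct primes give coprime periods, because $\gcd(2^k-1,2^l-1)=2^{\gcd(k,l)}-1$.

Assign distinct primes to the finitely many strategies concerned. For each such $S$, Theorem 3.2 gives a matrix $d^S$ and a solution of period $N_S$ with hull $\phi(C(f,S))$, where the $N_S$ are pairwise coprime. This solution remains valid for every delay matrix congruent to $d^S$ modulo $N_S$. The Chinese remainder theorem gives one matrix that satisfies all these congruences. ∎

### 4.2 Control within a time bound

The next characterization requires no assumption on the network.

**Theorem 4.4.** *For all $f$, $P$ and $S$, the following are equivalent:*

1. *$S$ is a control strategy by value propagation for $(f,P)$;*
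2. *there is an integer $r\geq1$ such that, for every $d$, all synchronous trajectories of $C(f^d,S^\star)$ lie in $P^\star$ at all times $t\ge r|d|$.*

*If they hold, one can take $r=n$.*

*Proof.* The first condition implies the second with $r=n$, by Lemma 2.1.

Suppose that the first condition fails, and set $h=C(f,S)$. Some component $i$ fixed in $P$ is then either fixed to the opposite value in $\phi(h)$, or free in $\phi(h)$. In the former case, all trajectories eventually stay outside $P^\star$. In the latter case, fix any $r$ and apply Theorem 3.6 with $b=1-P_i$. By Lemma 2.1, some subdivision has a trajectory that is outside $P^\star$ at time $rD\ge r|d|$. ∎

### 4.3 Lower bounds on the number of mediators

The constant in Theorem 4.1(a) is optimal.

**Theorem 4.5.** *Consider the network on the components $a,a',u,v,v',w,w',p$ given by*
$$
\begin{aligned}
f_a&=a\oplus a', & f_{a'}&=a, & f_u&=u\,a\,\overline{a'},\\
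f_v&=v\oplus u, & f_{v'}&=v,\\
f_w&=w\oplus v, & f_{w'}&=w, & f_p&=p\,u\,v\,\overline{v'}\,w\,\overline{w'}.
\end{aligned}
$$
*Let $P$ be the phenotype $p=0$, and let $S=\mathbb B^8$. The network has a fixed point, and $S$ is not a control strategy by value propagation. Nevertheless, $S$ controls every subdivision in which the loops at $u$ and at $p$ have at most four mediators each.*

*Proof.* The origin is a fixed point. No update function is constant, so $\phi(f)=\mathbb B^8\not\subseteq P$.

Let $\ell=d_{uu}\le5$ and $\ell'=d_{pp}\le5$. Suppose that there is a $d$-solution in which $p$ is not identically 0. We denote the sequence of each component by its name. Note that $a'$, $v'$ and $w'$ are translates of $a$, $v$ and $w$.

We have $u(t)\le u(t-\ell)$ for all $t$. Summing over a period shows that equality holds, so $u$ has period $\ell$. Likewise, $p$ has period $\ell'$. Hence $p$ equals 1 on a whole residue class modulo $\ell'$. The equations for $p$ and $u$ then give the following facts.

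- (A) The sequence $u$ equals 1 on a class modulo $\ell'$.
- (B) Each of $v$ and $w$ equals 1 on one class modulo $\ell'$, and 0 on another.
- (C) The sequence $a$ equals 1 on a class modulo $\ell$.

*Step 1: $\ell=3$.* For some positive integers $\alpha$ and $\beta$ we have $a(t)\oplus a(t-\alpha)\oplus a(t-\beta)=0$ for all $t$. If $X$ acts on sequences as the unit delay, this says that $\pi(X)=1+X^\alpha+X^\beta\in\mathbb F_2[X]$ annihilates $a$.

No fifth root of unity $\zeta\in\mathbb F_{16}$ is a root of $\pi$. Indeed, $\pi(1)=1$. For $\zeta\neq1$ the minimal polynomial is $1+X+X^2+X^3+X^4$, whereas the remainder of $\pi$ modulo $X^5-1$ has degree at most 4 and has one or three terms. Consider
$$\Pi(X)=\Big(\prod_{\zeta^5=1}\pi(\zeta X)\Big)^4.$$
The inner product has coefficients in $\mathbb F_2$, since squaring permutes the fifth roots of unity. It is a polynomial in $X^5$, since it is invariant under $X\mapsto\zeta X$. Thus $\Pi$ is a multiple of $\pi$ that lies in $\mathbb F_2[X^{20}]$. As $\Pi(1)\ne0$, it has an odd number of terms.

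Since $\Pi$ annihilates $a$, the sequence $a$ cannot equal 1 on a whole class modulo 20. By (C), $\ell$ does not divide 20. Hence $\ell=3$.

*Step 2: $u$ equals 1 on exactly one class modulo 3, and $\ell'=3$.* The sequence $u$ is bounded above by a translate of $a$ and by a translate of $\bar a$. Its density of ones is therefore at most $1/2$. It is non-zero and has period 3, so it equals 1 on exactly one class modulo 3. By (A), this class contains a class modulo $\ell'$. Hence 3 divides $\ell'$, and $\ell'=3$.

*Step 3: $v$ has period 3.* Let $c=d_{ww}$. The sequence $z(t)=w(t)\oplus w(t-c)$ is a translate of $v$. By (B), it equals 0 on one class modulo 3 and 1 on another. Also by (B), $w$ is constant on two classes modulo 3. Let $Q$ be the third class.

If 3 divides $c$, then $z$ vanishes outside $Q$, so it must equal 1 on $Q$. Thus $z$ has period 3.

If 3 does not divide $c$, consider the two distinct classes $Q$ and $Q+c$. On each of them, $z$ is the sum of a constant and a translate of $w|_Q$. Since $z$ is constant on two of the three classes, it is constant on $Q$ or on $Q+c$. Therefore $w$ is constant on $Q$, and both $w$ and $z$ have period 3.

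*Step 4.* The sequence $u$ is a translate of $v(t)\oplus v(t-d_{vv})$. By Step 3, it has an even number of ones in any three consecutive positions. This contradicts Step 2. ∎

For locally monotone networks, we can determine the total number of mediators up to lower-order terms.

**Proposition 4.6.** *Let $f$ be locally monotone with $n\geq2$ components, and suppose that $S$ is not a control strategy by value propagation for $(f,P)$. Then $S$ fails to control some subdivision with at most $(n^2+n)/2$ mediators in total. For some such $f$, $P$ and $S$, at least $(n-1)^2/2$ mediators are required.*

*Proof.* In Theorem 3.4(1), choose $w$ uniformly at random. Each edge that is not a loop receives a mediator with probability $1/2$. Some choice of $w$ therefore uses at most $n+(n^2-n)/2$ mediators.

For the lower bound we use the standard divisibility argument for conjunctive networks (see Gao et al., 2018). Set $k=n-1$ and
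$$f_i(x)=x_1x_2\cdots x_n\quad(i\in[k]),\qquad f_n(x)=\bar x_n.$$
Let $P$ be the phenotype $x_1=0$, and let $S=\mathbb B^n$. No update function is constant, so $S$ is not a control strategy by value propagation.

Suppose that a $d$-solution has $x_1(t)=1$ for some $t$. Then $x_1(t-m)=1$ whenever $m$ is the total delay of a closed walk at vertex 1 in the complete digraph on $[k]$. These totals are closed under addition. Let $q$ be their greatest common divisor. If $q=1$, they include all large integers. Then $x_1$, and hence $x_n$, is identically 1, which contradicts $f_n(x)=\bar x_n$. So $q\ge2$.

All walks from 1 to $i$ inside $[k]$ have the same total delay $\lambda_i$ modulo $q$. It follows that $d_{ji}\equiv\lambda_i-\lambda_j\pmod q$ for $i,j\in[k]$. An edge $j\to i$ without mediators therefore has $\lambda_i\equiv\lambda_j+1$.

If $q=2$, these edges form a bipartite digraph. If $q\ge3$, they include no loop and no pair of opposite edges. In both cases there are at most $k^2/2$ of them, so at least $k^2/2$ of the $k^2$ edges carry a mediator. ∎

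### 4.4 Counterexamples for other dynamics

Both the synchronous update and the restriction to two values are needed in Theorem 4.1.

**Example 4.7.** Consider asynchronous dynamics, in which any one component may be updated at each step, or general asynchronous dynamics, in which any set of components may be updated. Attractors are then the minimal non-empty sets with no outgoing transitions.

Take the locally monotone network $f(x_1,x_2)=(\bar x_1,\,x_1x_2)$ and the phenotype $x_2=0$. We have $\phi(f)=\mathbb B^2$, so $S=\mathbb B^2$ is not a control strategy by value propagation.

In any subdivision and from any state, updates along the loop at component 1 can bring $x_1$ to 0. This value can then be passed to component 2 and to all mediators of its loop, after which these components remain 0. Every state can thus reach a trap space contained in $P^\star$. Hence, for both dynamics, all attractors of all subdivisions lie in $P^\star$.

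**Example 4.8.** On $\{0,1,2\}^2$, let $f(x_1,x_2)=(G(x_1,x_2),\,x_1)$, where $G(2,2)=1$, $G(1,0)=2$, and $G=0$ elsewhere. The origin is a fixed point. Both update functions are surjective, so propagating the sets of possible values excludes nothing.

For any delays, the first component of a periodic solution satisfies $x(t)=G(x(t-\alpha),x(t-\beta))$ for some $\alpha$ and $\beta$. If $x(t)=1$, then $x(t-\alpha)=x(t-\beta)=2$. The first of these values requires $x(t-\alpha-\beta)=0$, and the second requires $x(t-\alpha-\beta)=1$. So the value 1 never occurs, and then neither does the value 2. The origin is the only synchronous attractor of every subdivision.

## 5 Conclusion

When the controlled network has a fixed point or is locally monotone, value propagation describes exactly the synchronous control strategies that do not depend on the lengths of omitted cascades. Every other strategy fails in a subdivision with at most five mediators per edge in the first case, and at most one in the second. The bound of five is optimal. For arbitrary networks the same description holds if the phenotype must be established within a fixed multiple of the longest delay.

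We have not settled whether Theorem 4.1 holds without any of the conditions (a)–(d). By Lemma 3.5, it would be enough to realize one minimal trap space of each network. The remaining question is therefore whether every Boolean network with no proper trap space admits constant delays and a periodic solution in which all components oscillate. By Theorem 3.4, a counterexample would need both an even update function and an edge with two signs on a cycle.

## References

J. A. Brzozowski and C.-J. Seger. A characterization of ternary simulation of gate networks. *IEEE Transactions on Computers*, C-36(11):1318–1327, 1987.

E. B. Eichelberger. Hazard detection in combinational and sequential switching circuits. *IBM Journal of Research and Development*, 9(2):90–99, 1965.

Z. Gao, X. Chen, and T. Başar. Stability structures of conjunctive Boolean networks. *Automatica*, 89:8–20, 2018.

M. Ghil, I. Zaliapin, and B. Coluzzi. Boolean delay equations: a simple way of looking at complex systems. *Physica D*, 237:2967–2986, 2008.

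S. W. Golomb. *Shift Register Sequences*. Holden-Day, 1967.

S. Malik. Analysis of cyclic combinational circuits. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, 13(7):950–956, 1994.

M. Mendler, T. R. Shiple, and G. Berry. Constructive Boolean circuits and the exactness of timed ternary simulation. *Formal Methods in System Design*, 40(3):283–329, 2012.

K. Moon, K. Lee, and L. Paulevé. A bilevel integer programming approach for the synchronous attractor control problem. arXiv:2604.01018, 2026.

A. Naldi, E. Remy, D. Thieffry, and C. Chaouiya. Dynamically consistent reduction of logical regulatory graphs. *Theoretical Computer Science*, 412(21):2207–2218, 2011.

A. Naldi, A. Richard, and E. Tonello. Linear cuts in Boolean networks. *Natural Computing*, 22:431–451, 2023.

R. Samaga, A. von Kamp, and S. Klamt. Computing combinatorial intervention strategies and failure modes in signaling networks. *Journal of Computational Biology*, 17(1):39–53, 2010.

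R. Schwieger and E. Tonello. Reduction for asynchronous Boolean networks: elimination of negatively autoregulated components. *Discrete Mathematics & Theoretical Computer Science*, 2024. arXiv:2302.03108.

E. Tonello and L. Paulevé. Phenotype control and elimination of variables in Boolean networks. arXiv:2406.02304, 2024.

A. Van Gelder. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences*, 47(1):185–221, 1993.
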